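# Approximation by Any Nonzero Function with One Fixed Discrete Set of Translations and Dilations

Claude

*Autonomous unpublished manuscript*

## Abstract

We construct a locally finite set of rational pairs $(A,b)$, with $A$ diagonal, such that the functions $g(Ax+b)$ are complete in $L^2(R^n)$ for every nonzero $g\in L^2(R^n)$. No such set is separated, and Poisson random sets fail however dense they are. The construction comes from a necessary and sufficient condition valid for all irreducible unitary representations of second countable locally compact groups. It also gives one discrete set on which every nonzero window generates a complete Gabor system, and networks for nonlinear operators whose nodes are fixed before the generating functions are known.

**Key Words:** Translation and dilation, Universal completeness, Unitary representation, Operator, Neural network

**AMS (2020) Subject Classification:** 41A30, 42C30, 42C40, 43A65

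## 1 Introduction and Notations

Harasymiv [2] proved that if $1<p<\infty$ and $0\ne g\in L^p(R^n)$, then

$$\overline{\operatorname{span}}\{g(Ax+b)\}=L^p(R^n), \tag{1.1}$$

where $A$ runs over the nonsingular diagonal matrices and $b$ over $R^n$. Jiang and Guo [1] gave another proof. Continuing the work of Chen and Chen [3, 4], they used (1.1) to approximate nonlinear functionals and operators. The main step in that application is that, for a given accuracy, the nodes $(A,b)$ can be chosen independently of the target in a compact set. Their nodes still depend on $g$.

The attraction of (1.1) is that nothing is asked of $g$. The discrete versions known to us give up this feature. On a prescribed grid such as $(2^j,k)$ one imposes conditions on $g$, as in Filippov and Oswald [5] and Bui and Laugesen [6]; see [7] for the Gabor analogue. The discretization theorems of Feichtinger and Gröchenig [8] and Freeman and Speegle [9] yield frames, but the nodes are adapted to $g$, which must be admissible. In Oussa's recent work on irreducible representations [10], both the generator and the nodes are constructed.

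Statements valid for all generators come from the uncertainty principle. Wavelet and short-time Fourier transforms cannot have compact support (see Wilczok [11]). Neither can the Fourier–Wigner transform of a nonzero operator of finite rank (Narayanan and Ratnakumar [12]; see [13] for a recent application). These results use the values of the transform on an open set. Discrete sets that serve a whole class of problems at once are known for exponentials, from Olevskii and Ulanovskii [14] and Bertolini, Florit-Simon, Liehr and Taylor [15].

Is there one discrete set of nodes for which (1.1) holds for every nonzero $g$? We show that there is, for $p=2$ and every $n\ge1$. More generally, the absence of compactly supported matrix coefficients can always be detected on a single discrete set (Theorem 2.2). Section 3 shows that neither separated sets nor generic ones have this property. Section 4 treats functionals and operators. Our proof uses Hilbert space geometry, so the question for $L^p(R^n)$ with $p\ne2$ remains open. It also gives no explicit bound for the density of the set.

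Throughout, $G$ is a second countable locally compact group and $\pi$ is a strongly continuous irreducible unitary representation on a complex Hilbert space $H$, which is then separable. A subset of $G$ is *locally finite* if it meets every compact set in finitely many points. For $\Gamma\subset G$ and a trace class operator $\rho$ put

$$\mathcal S(\Gamma)=\operatorname{span}\{\pi(x):x\in\Gamma\},\qquad u_\rho(x)=\operatorname{tr}(\rho\,\pi(x)).$$

The trace norm is $\|\cdot\|_1$, and $P_E$ is the orthogonal projection onto $E$. An *exhaustion* is an increasing sequence of compact sets such that every compact set lies in one of them.

For a positive integer $r\le\dim H$, call $\Gamma$ *$r$-universal* if $\{(Sg_1,\dots,Sg_r):S\in\mathcal S(\Gamma)\}$ is dense in $H^r$ whenever $g_1,\dots,g_r$ are linearly independent. Taking orthogonal complements, this means that $u_\rho|_\Gamma\neq0$ for every nonzero $\rho$ of rank at most $r$. In particular, $\Gamma$ is 1-universal when $\pi(\Gamma)g$ is complete for every $g\ne0$.

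Finally, $G_n$ is the group of pairs $(A,b)$ occurring in (1.1), with

$$(A,b)(A',b')=(AA',A'b+b'),\qquad \pi_n(A,b)g(x)=|\det A|^{1/2}g(Ax+b).$$

By (1.1), $\pi_n$ is irreducible on $L^2(R^n)$.

## 2 Approximating Function Theorems

**Theorem 2.1** *For every $n\geq1$ there is a locally finite set $\Lambda\subset G_n$, with rational entries, that has the following property. If $g_1,\dots,g_r\in L^2(R^n)$ are linearly independent, $f_1,\dots,f_r\in L^2(R^n)$ and $\epsilon>0$, then there are $(A_k,b_k)\in\Lambda$ and constants $c_k$ such that*

$$\Big\|f_i(x)-\sum_{k=1}^N c_k\,g_i(A_kx+b_k)\Big\|_2<\epsilon,\qquad i=1,\dots,r.$$

*In particular, $\{g(Ax+b):(A,b)\in\Lambda\}$ is complete for every nonzero $g\in L^2(R^n)$. All this remains true if finitely many points are removed from $\Lambda$.*

We obtain this from a general characterization.

**Theorem 2.2** *Let $D$ be a dense subgroup of $G$ and let $r\le\dim H$ be a positive integer. The following are equivalent.*

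*(a) No nonzero operator $\rho$ of rank at most $r$ has $u_\rho$ compactly supported.*

*(b) There is a locally finite set $\Lambda\subset D$ such that $\Lambda\setminus C$ is $r$-universal for every compact $C\subset G$.*

*If the identity component of $G$ is not compact, then (a) always holds, and one set $\Lambda$ satisfies (b) for all $r$.*

The restriction on the rank is essential. The regular representation of $G_n=G_1^n$ is a multiple of $\pi_n$ (see [16]). So every nonempty open subset of $G_n$ supports a nonzero $u_\rho$ with $\rho$ of trace class, and no locally finite set determines all trace class operators.

The difficulty in the proof is that the finite-dimensional approximations of $g$ may converge arbitrarily slowly. We remove the successive pieces $v_m$ of $g$ by operators $I+K_m$, where $K_m$ is built from distant group elements and $\|K_m\|=O(\|v_m\|)$. Only $\sum\|v_m\|^2$ is known to be finite, but this bounds the products if the $K_m$ are skew-adjoint. This is an operator form of the imaginary Riesz products of Salem and Zygmund [17].

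Several lemmas are needed. Let $B(G)$ be the Fourier–Stieltjes algebra [18]. It consists of the functions $u(x)=\langle\sigma(x)\xi,\eta\rangle$, where $\sigma$ is a continuous unitary representation, with norm $\|u\|=\inf\|\xi\|\|\eta\|$. We have $\sup|u|\le\|u\|$ and $\|u_\rho\|\le\|\rho\|_1$. The first lemma is a known fact (Arsac [19]).

**Lemma 2.3** *There is a linear map $\tau$ from $B(G)$ to the trace class of $H$ with $\|\tau(u)\|_1\le\|u\|$ and $\tau(u_\rho)=\rho$. If $\phi\in C_c(G)$ and $Ru(x)=\int u(xy)\phi(y)\,dy$, with left Haar measure, then $\tau(Ru)=\pi(\phi)\tau(u)$, where $\pi(\phi)=\int\phi(y)\pi(y)\,dy$.*

**Proof** Let $u=\langle\sigma(\cdot)\xi,\eta\rangle$. Write $\sigma=(\bigoplus_j\pi)\oplus\sigma'$, where $\sigma'$ contains no copy of $\pi$. Let $\xi_j,\eta_j$ be the components of $\xi,\eta$ in the copies of $H$, and put $\tau(u)=\sum_j\langle\cdot,\eta_j\rangle\xi_j$.

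For bounded $T$ we have $\operatorname{tr}(\tau(u)T)=\langle\tilde T\xi,\eta\rangle$, where $\tilde T=(\bigoplus_jT)\oplus0$. By Schur's lemma and the bicommutant theorem, $\tilde T$ lies in the weak closure of $\operatorname{span}\sigma(G)$. Hence $u=0$ implies $\tau(u)=0$. Applied to direct sums, this shows that $\tau$ is well defined and linear. The other assertions follow from the formula, since $R$ replaces $\xi$ by $\sigma(\phi)\xi$. ∎

**Lemma 2.4** *Let $E_0\subset H$ be finite-dimensional, $C\subset G$ compact and $\epsilon>0$. There is a finite-dimensional $F\supset E_0$ such that*

$$\|P_{E_0}\tau(u)(I-P_F)\|_1\le\epsilon\|u\|$$

*for all $u\in B(G)$ vanishing outside $C$.*

**Proof** Choose $\phi\in C_c(G)$ nonnegative, of integral one, and supported so near the identity that $\|P_{E_0}(I-\pi(\phi)^2)\|\le\epsilon/2$. We have

$$Ru(x)=\int u(y)\phi(x^{-1}y)\,dy.$$

This shows that $R:L^2(C)\to L^2(G)$ is a Hilbert–Schmidt operator. It also exhibits $Ru$ as a coefficient of the regular representation, so $R:L^2(G)\to B(G)$ is bounded.

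Therefore the operators $\tau(R^2u)$, with $\|u\|\le1$ and $u=0$ outside $C$, form a relatively compact subset of the trace class. Choose $F\supset E_0$ so that $\|\tau(R^2u)(I-P_F)\|_1\le\epsilon/2$ for all of them. The lemma follows from

$$\tau(u)=(I-\pi(\phi)^2)\tau(u)+\tau(R^2u).\qquad∎$$

The next lemma is a qualitative uncertainty principle. Its proof follows the translation argument of Amrein and Berthier [20]; compare [11, 12].

**Lemma 2.5** *If $u_\rho$ has compact support for some $\rho\ne0$ of finite rank, then the identity component $G^\circ$ of $G$ is compact.*

**Proof** Let $E_0$ be the range of $\rho$. For a compact neighbourhood $U$ of the identity put $W_U=\operatorname{span}\{\rho\,\pi(y)^{-1}:y\in U\}$. The coefficient of $\rho\,\pi(y)^{-1}$ is $u_\rho(y^{-1}\cdot)$. So for $\rho'\in W_U$ the function $u_{\rho'}$ vanishes outside $U\operatorname{supp}u_\rho$.

Lemma 2.4 gives $F$ with $\|\rho'(I-P_F)\|_1\le\frac12\|\rho'\|_1$ on $W_U$. Thus $\rho'\mapsto P_{E_0}\rho'P_F$ is injective on $W_U$, and $\dim W_U<\infty$.

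Choose $U$ so that this dimension is least, and a symmetric compact neighbourhood $V$ with $V^2\subset U$. Then $W_V=W_U$, and hence $W_U\pi(x)^{-1}\subset W_U$ for $x\in V$. This inclusion extends to the open subgroup generated by $V$, which contains $G^\circ$. Consequently $G^\circ\operatorname{supp}u_\rho\subset U\operatorname{supp}u_\rho$. Since $\tau(u_\rho)=\rho\ne0$, the support is not empty, and $G^\circ$ is compact. ∎

Norm estimates for finite sums of group elements lead to discontinuous representations. We remove these by the averaging method of de Leeuw and Glicksberg [21].

**Lemma 2.6** *Let $\sigma$ be a unitary representation of $D$, not necessarily continuous, and let $C\subset G$ be compact. Suppose that $u$ is continuous on $G$ and $u(x)=\langle\sigma(x)\xi,\eta\rangle$ for $x\in D\setminus C$. Then some $u'\in B(G)$ with $\|u'\|\le\|\xi\|\|\eta\|$ equals $u$ on $G\setminus C$.*

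**Proof** For a neighbourhood $U$ of the identity let $Z_U$ be the closed convex hull of $\sigma(U\cap D)\xi$. Let $m_U$ be the least norm of its elements, and put $m=\sup_Um_U\le\|\xi\|$. By weak compactness, some $\zeta$ with $\|\zeta\|\le m$ belongs to every $Z_U$.

If $V^2\subset U$ and $x\in V\cap D$, then $\sigma(x)\zeta\in\sigma(x)Z_V\subset Z_U$. The parallelogram law gives

$$\|\sigma(x)\zeta-\zeta\|^2\le4(m^2-m_U^2).$$

So $x\mapsto\sigma(x)\zeta$ is continuous at the identity. It follows that $\sigma$ is strongly continuous on the closed span of $\sigma(D)\zeta$. By uniform continuity of its orbit maps, it extends there to a continuous unitary representation of $G$. Put $u'(x)=\langle\sigma(x)\zeta,\eta\rangle$.

If $x\in D\setminus C$ and $xU\cap C=\emptyset$, then $u'(x)$ lies in the closed convex hull of $u(xU)$. Shrinking $U$ gives $u'(x)=u(x)$. By continuity this holds on $G\setminus C$. ∎

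**Lemma 2.7** *Let $E_0\subset H$ be finite-dimensional, $C\subset G$ compact and $\eta>0$. There is a finite-dimensional $F\supset E_0$ with the following property. If $T=(I-P_F)TP_{E_0}$, $\|T\|\le1$, and $E\subset H$ is any finite-dimensional subspace, then some $L\in\mathcal S(D\setminus C)$ satisfies*

$$\|L\|\le1,\qquad\|(L-T)P_E\|<\eta,\qquad\|(L-T)^*P_E\|<\eta. \tag{2.1}$$

*Every larger finite-dimensional $F$ has the same property.*

**Proof** Take $F$ from Lemma 2.4 with $\epsilon=\eta/4$, and let $\mathcal B$ be the unit ball of $\mathcal S(D\setminus C)$. Fix $\rho$ of finite rank and put

$$d=\sup_{L\in\mathcal B}|\operatorname{tr}(\rho L)|\le\|\rho\|_1.$$

Extend $L\mapsto\operatorname{tr}(\rho L)$ from $\mathcal S(D\setminus C)$ to a functional of norm $d$ on all bounded operators. A functional of norm $d$ on a unital $C^*$-algebra has the form $\langle\Sigma(\cdot)\xi,\xi'\rangle$, where $\Sigma$ is a unital $*$-representation and $\|\xi\|\|\xi'\|=d$. This follows from polar decomposition and the GNS construction [22].

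Apply Lemma 2.6 to $\sigma=\Sigma\circ\pi$. We obtain $u'\in B(G)$ with $\|u'\|\le d$ such that $u=u_\rho-u'$ vanishes outside $C$. Since $\|u\|\le2\|\rho\|_1$ and $\rho=\tau(u')+\tau(u)$,

$$|\operatorname{tr}(\rho T)|\le d+\|P_{E_0}\tau(u)(I-P_F)\|_1\le d+\frac\eta2\|\rho\|_1. \tag{2.2}$$

Let $\overline{\mathcal B}$ be the closure of $\mathcal B$ in the weak operator topology. The right side of (2.2) is the support function of $\overline{\mathcal B}+\{X:\|X\|\le\eta/2\}$. This set is convex, balanced and compact in that topology, so it contains $T$ by the separation theorem. Thus $\|T-T'\|\le\eta/2$ for some $T'\in\overline{\mathcal B}$.

The pair $(T'P_E,T'^*P_E)$ lies in the weak closure of the convex set $\{(LP_E,L^*P_E):L\in\mathcal B\}$ in a Hilbert space. It therefore lies in the norm closure, which gives (2.1). Enlarging $F$ only reduces the set of admissible $T$. ∎

We now fix $r$ and assume (a). By continuity, $D\setminus C$ is $r$-universal for every compact $C$.

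Identify $H^r$ with the linear maps $g:\mathbb C^r\to H$, and write $|g|$ for the Hilbert–Schmidt norm. Linearly independent tuples are the injective maps. Fix an isometry $e:\mathbb C^r\to H$ with range $E_0$, and put

$$\mathcal V=\{e\alpha+w:\ \alpha\in\mathbb C^{r\times r},\ \|\alpha-I\|\le\tfrac12,\ e^*w=0,\ |w|\le\tfrac12\}.$$

This set is weakly compact. Its elements are injective and satisfy $|g|\le2\sqrt r$.

**Lemma 2.8** *Let $C\subset G$ be compact, $h\in H^r$ and $\epsilon>0$. There is $\beta>0$ such that every $g\in\mathcal V$ admits $S\in\mathcal S(D\setminus C)$ with $\|S\|\le\beta$ and $|Sg-h|<\epsilon$.*

**Proof** Otherwise there are $g_k=e\alpha_k+w_k\in\mathcal V$ for which no $S$ of norm at most $k$ works. We may assume that $g_k\to g\in\mathcal V$ weakly. Choose a finite $\Gamma\subset D\setminus C$ and $S\in\mathcal S(\Gamma)$ with $|Sg-h|<\epsilon/2$. Choose $\eta>0$ with $2\sqrt r\,\eta\|S\|<\epsilon/2$.

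Take $F$ from Lemma 2.7 for $E_0$, $\Gamma^{-1}C$ and $\eta$, large enough to contain the range of $g$. Then $P_Fg_k\to g$ in norm. Put

$$v_k=(I-P_F)g_k,\qquad T_k=v_k\alpha_k^{-1}e^*.$$

We have $\|T_k\|\le1$ and $T_kg_k=v_k$. So there is a contraction $L_k\in\mathcal S(D\setminus\Gamma^{-1}C)$ with $|L_kg_k-v_k|\le2\sqrt r\,\eta$. The operator $S(I-L_k)$ belongs to $\mathcal S(D\setminus C)$ and has norm at most $2\|S\|$. For large $k$,

$$|S(I-L_k)g_k-h|\le|SP_Fg_k-h|+2\sqrt r\,\eta\|S\|<\epsilon.$$

This contradicts the choice of $g_k$. ∎

In Lemma 2.8 the group elements used may accumulate as $g$ varies. The following lemma, which is the main step, prevents this.

**Lemma 2.9** *Let $C\subset G$ be compact, $h\in H^r$ and $\epsilon>0$. There is a locally finite $\Lambda\subset D\setminus C$ such that every $g=e+w$ with $e^*w=0$ and $|w|\le\frac12$ admits $S\in\mathcal S(\Lambda)$ with $|Sg-h|<2\epsilon$.*

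**Proof** Take $\beta$ from Lemma 2.8 and $\delta>0$ with $24\beta\delta<\epsilon$. Divide the positive integers into consecutive finite intervals $J_1,J_2,\dots$ with $\#J_m\ge4^m\delta^{-2}$. Let $(C_j)$ be an exhaustion of $G$ with $C\subset C_1$, let $(y_j)$ be dense in $H$, and put $\eta_j=2^{-j}\delta/(4\sqrt r)$.

*Construction of the set.* We define finite-dimensional spaces $E_0=E_1\subset E_2\subset\cdots$, with projections $P_j$, and finite sets $\Lambda_j\subset D$, in the order $\Lambda_1,E_2,\Lambda_2,E_3,\dots$. The rules are as follows.

1. Once $E_j$ and $\Lambda_j$ are known, put $C_j'=\Lambda_j^{-1}C_j\cup C_j^{-1}\Lambda_j$, a symmetric compact set. Let $E_{j+1}$ be a space $F$ given by Lemma 2.7 for $E_0,C_j',\eta_j$, large enough to contain $E_j$ and $y_j$.

2. Let $j\in J_1$. The set $\{g\in\mathcal V:P_jg=g\}$ is compact. By Lemma 2.8 we can choose a finite $\Lambda_j\subset D\setminus C$ such that each $g$ in this set admits $S\in\mathcal S(\Lambda_j)$ with $\|S\|\le\beta$ and $|Sg-h|<\epsilon$.

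3. Let $j\in J_{m+1}$ and $i\in J_m$. The operators $T=(P_j-P_{i+1})TP_0$ of norm one form a compact set. By rule 1 and homogeneity, there is a finite symmetric $\Gamma_{ij}\subset D\setminus C_i'$ such that every $T=(P_j-P_{i+1})TP_0$ admits $L\in\mathcal S(\Gamma_{ij})$ with
$$\|L\|\le\|T\|,\qquad\|(L-T)P_j\|\le\eta_i\|T\|,\qquad\|(L-T)^*P_j\|\le\eta_i\|T\|. \tag{2.3}$$
Put $\Lambda_j=\bigcup_{i\in J_m}(\Lambda_i\cup\Lambda_i\Gamma_{ij})$.

Let $\Lambda=\bigcup_j\Lambda_j$. It is the union of the finitely many sets from rule 2 and of the finite sets $\Lambda_i\Gamma_{ij}$. The set $\Lambda_i\Gamma_{ij}$ misses $C_i$, and each $i$ occurs with only finitely many $j$. Hence $\Lambda$ is locally finite and misses $C$.

*Decomposition of $g$.* Let $g=e+w$ be as in the statement. Since $\sum_j|(P_{j+1}-P_j)g|^2=|w|^2\le1$, there are $j_m\in J_m$ with

$$|(P_{j_m+1}-P_{j_m})g|\le2^{-m}\delta. \tag{2.4}$$

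The pieces between these gaps are

$$v_0=(P_{j_1}-P_0)g,\qquad v_m=(P_{j_{m+1}}-P_{j_m+1})g\quad(m\ge1).$$

The ranges of $e,v_0,v_1,\dots$ are mutually orthogonal, and $\sum|v_m|^2\le\frac14$. By (2.4) and the strong convergence $P_j\to I$, we can fix $M\geq1$ with

$$|g-(e+v_0+\dots+v_M)|\le2\delta. \tag{2.5}$$

Define matrices by backward recursion:

$$\alpha_M=I,\qquad\alpha_{m-1}=\alpha_m+(\alpha_m^{-1})^*v_m^*v_m.$$

Inductively, $\|\alpha_m-I\|\le2\sum_{k>m}|v_k|^2\le\frac12$, so the inverses exist and have norm at most 2. For $0\le m\le M$ put

$$g_m=e\alpha_m+v_0+\dots+v_m.$$

Then $g_m\in\mathcal V$ and $P_{j_{m+1}}g_m=g_m$.

*The product.* For $1\le m\le M$ let $T_m=v_m\alpha_m^{-1}e^*$, so that $\|T_m\|\le2|v_m|\le1$. Orthogonality gives $T_mg_m=v_m$ and $T_m^*g_m=e(\alpha_m^{-1})^*v_m^*v_m$. Hence

$$(I+T_m^*-T_m)g_m=g_{m-1}.$$

Choose $L_m\in\mathcal S(\Gamma_{j_mj_{m+1}})$ for $T_m$ as in (2.3), and put $K_m=L_m^*-L_m$ and $U_m=I+K_m$. Then

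$$|U_mg_m-g_{m-1}|\le2\eta_{j_m}|g_m|\le2^{-j_m}\delta. \tag{2.6}$$

Since $K_m$ is skew-adjoint, $U_m^*U_m=I+K_m^*K_m$. Also $\|K_m\|\le4|v_m|$. Therefore, for all $m\le M$,

$$\|U_1\cdots U_m\|\le\prod_k(1+16|v_k|^2)^{1/2}\le\exp(2)<8. \tag{2.7}$$

Now

$$U_1\cdots U_Mg-g_0=U_1\cdots U_M(g-g_M)+\sum_{m=1}^MU_1\cdots U_{m-1}(U_mg_m-g_{m-1}),$$

and by (2.5)–(2.7) this has norm at most $24\delta$.

Rule 2 gives $S_0\in\mathcal S(\Lambda_{j_1})$ with $\|S_0\|\le\beta$ and $|S_0g_0-h|<\epsilon$. By rule 3 and the symmetry of the $\Gamma_{ij}$, induction shows that $S_0U_1\cdots U_m\in\mathcal S(\Lambda_{j_{m+1}})$. Thus $S=S_0U_1\cdots U_M$ belongs to $\mathcal S(\Lambda)$, and

$$|Sg-h|<\epsilon+24\beta\delta<2\epsilon.\qquad∎$$

**Proof of Theorem 2.2** That (b) implies (a) is immediate. Assume (a). Take a countable dense set of isometries $e:\mathbb C^r\to H$ and a countable dense set of $h\in H^r$. List the pairs as $(e_k,h_k)$, with each pair repeated infinitely often. Let $(C_k)$ be an exhaustion, and let $\Lambda^{(k)}\subset D\setminus C_k$ be given by Lemma 2.9 for $e_k$, $h_k$ and $\epsilon=1/k$. Then $\Lambda=\bigcup_k\Lambda^{(k)}$ is locally finite.

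Let $g\in H^r$ be injective and let $C$ be compact. The density of $\mathcal S(\Lambda\setminus C)g$ is unaffected when $g$ is multiplied on the right by an invertible matrix. So we may first make $g$ an isometry. Next, choose a listed $e$ sufficiently close to $g$ and replace $g$ by $g(e^*g)^{-1}$. We then have $e^*g=I$ and $|g-e|\le\frac12$.

Since $\Lambda^{(k)}\subset\Lambda\setminus C$ for large $k$, every listed $h$ lies in the closure of $\mathcal S(\Lambda\setminus C)g$. This proves (b).

If $G^\circ$ is not compact, Lemma 2.5 gives (a) for all $r$. Remove $C_r$ from the set obtained for $r$, and take the union over $r$. This set is locally finite and satisfies (b) for all $r$. ∎

**Proof of Theorem 2.1** The identity component of $G_n$ is not compact, and the pairs with rational entries form a dense subgroup. Apply Theorem 2.2 to $\pi_n$. ∎

Supersets of $\Lambda$ inherit its approximation property. So $\Lambda$ may be taken to consist of all rational $(A,b)$ whose denominators are at most $\Phi(\|A\|+\|A^{-1}\|+|b|)$, for one sufficiently large increasing function $\Phi$. In other words, the precision needed for a node depends only on its size.

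The case $r=2$ shows that, for nonzero $f$ and $g$, the samples $\langle\pi_n(\lambda)g,f\rangle$, $\lambda\in\Lambda$, determine the operator $\langle\cdot,f\rangle g$. They therefore determine both the signal and the wavelet up to scalars.

Other groups give the following.

**Corollary 2.10** *(1) There is a locally finite set of pairs $(a,c)\in(0,\infty)\times R^n$ such that the functions $g(a(x-c))$ are complete in $L^2(R^n)$ for every nonzero radial $g\in L^2(R^n)$.*

*(2) There is a set $\Lambda\subset\mathbb Q^{2n}$, locally finite in $R^{2n}$, such that $\{e^{2\pi i\omega\cdot x}g(x-t):(t,\omega)\in\Lambda\}$ is complete in $L^2(R^n)$ for every nonzero $g\in L^2(R^n)$. Moreover, every $f\in L^2(R^n)$ is determined up to a unimodular constant by the values of its ambiguity function on $\Lambda$.*

**Proof** For (1), apply Theorem 2.2 to the group of similarities of $R^n$. It acts irreducibly on $L^2(R^n)$, and its compact subgroup $O(n)$ fixes $g$.

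For (2), use the Schrödinger representation of the reduced Heisenberg group $R^{2n}\times\mathbb T$ with $D=\mathbb Q^{2n}\times\mathbb T$. The last assertion follows by taking $\rho=\langle\cdot,f\rangle f-\langle\cdot,f'\rangle f'$, which has rank at most two.

In both cases, discarding the compact factor preserves local finiteness. ∎

## 3 Sets Which Are Not Universal

Call $\Lambda\subset G_n$ *separated* if there is a neighbourhood $U$ of the identity with $\lambda^{-1}\mu\notin U$ for all distinct $\lambda,\mu\in\Lambda$. The wavelet grid $\{(2^jI,k)\}$ is an example. Theorem 2.1 cannot be strengthened to such sets. In this section $\pi=\pi_n$.

**Theorem 3.1** *No separated subset of $G_n$ is 1-universal.*

**Proof** Add one new point to the given set. The resulting set $\Lambda$ is still separated, say by an open $U$. It suffices to find $g$ such that $\pi(\Lambda)g$ is a Riesz sequence, because the original system is then incomplete.

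Take a unit vector $\psi$ with $\hat\psi\in C_c^\infty((R\setminus\{0\})^n)$, and put $\Psi(A,b)=\langle\pi(A,b)\psi,\psi\rangle$. Then $|\Psi|\le1$, $\Psi$ vanishes unless $A$ lies in a compact set $Q$ of nonsingular diagonal matrices, and $\Psi(A,b)=O(|b|^{-n-1})$. For distinct $x_1,\dots,x_N\in[0,1]^n$ put

$$g(x)=N^{-1/2}\delta^{-n/2}\sum_{j=1}^N\psi\Big(\frac{x-x_j}{\delta}\Big).$$

A change of variables gives

$$\langle\pi(A,b)g,g\rangle=\frac1N\sum_{j,k}\Psi\Big(A,\frac{Ax_j+b-x_k}{\delta}\Big). \tag{3.1}$$

In particular $\|g\|_2\to1$ as $\delta\to0$. We estimate the sum of the moduli of (3.1) over $\mu^{-1}\Lambda\setminus U$, uniformly in $\mu\in\Lambda$.

The sets $Z_m=\{(A,b):A\in Q,\ A^{-1}b\in m+[0,1]^n\}$, $m\in\mathbb Z^n$, are left translates of the compact set $Z_0$. So the number of points of $\mu^{-1}\Lambda$ in $Z_m$ is bounded independently of $m$ and $\mu$. There are $c,m_0>0$, depending only on $Q$, such that $|Ax_j+b-x_k|\ge c|m|$ on $Z_m$ when $|m|>m_0$. These sets contribute $O(N\delta^{n+1})$ in total.

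At most $\nu$ points remain, where $\nu$ does not depend on $N$, $\delta$ or $\mu$. They lie in the compact set $Y=\bigcup_{|m|\le m_0}Z_m\setminus U$.

Fix $N>4\nu$ and choose all coordinates of the $x_j$ algebraically independent. An invertible affine map of the line preserves the ratio $(t_1-t_3)/(t_2-t_3)$. Among algebraically independent numbers this ratio determines the ordered triple. Hence a map $x\mapsto Ax+b$ other than the identity satisfies $Ax_j+b=x_k$ for at most two pairs $(j,k)$.

By compactness, the third smallest of the numbers $|Ax_j+b-x_k|$ has a positive lower bound on $Y$. So the remaining points contribute at most $2\nu/N+o(1)$ as $\delta\to0$, and $2\nu/N<\frac12$.

For small $\delta$, the Gram matrix of $\pi(\Lambda)g$ therefore has diagonal entries above $3/4$ and absolute off-diagonal row sums below $2/3$. By Schur's test it is bounded and invertible. ∎

The set built in Lemma 2.9 contains many products of group elements. Some arithmetic relations of this kind are necessary, and no amount of density replaces them. Olevskii and Ulanovskii [14] observed an analogous failure of random sets for exponentials.

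**Theorem 3.2** *Let $\Lambda\subset G_n$ be locally finite, and suppose that the family $(\log|\det A|)_{(A,b)\in\Lambda}$ is linearly independent over $\mathbb Q$. Then $\pi(\Lambda)g$ is incomplete for a dense set of $g\in L^2(R^n)$.*

The hypothesis holds almost surely for a Poisson process with any locally integrable intensity function.

**Proof** Let $M_t$ be the Fourier multiplier $|\xi_1\cdots\xi_n|^{-it}$, and put $\chi_t(A,b)=|\det A|^{it}$. Then $\pi(x)M_t=\chi_t(x)M_t\pi(x)$. We use three facts.

(i) Every coefficient $\langle\pi(\cdot)g,f\rangle$ vanishes at infinity.

(ii) $\sup_{x\in G_n}|\langle\pi(x)M_tg,f\rangle|\to0$ as $|t|\to\infty$.

(iii) There are unit vectors $k_s$ with $\langle\pi(x)k_s,k_s\rangle\to1$ for each $x$ as $s\to0$.

By density, (i) and (ii) need only be checked for tensor products of functions with Fourier transforms in $C_c^\infty(R\setminus\{0\})$. The coefficient is then a product of integrals

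$$|a|^{-1/2}\int e^{i(\xi b/a-t\log|\xi/a|)}\,\hat g(\xi/a)\overline{\hat f(\xi)}\,d\xi.$$

These vanish unless $a$ lies in a compact subset of $R\setminus\{0\}$. They decay in $b$ when $t=0$. They are uniformly $O(|t|^{-1/2})$ by van der Corput's second derivative test. For (iii), let $\hat k_s$ be a multiple of $\prod_i|\xi_i|^{-1/2}1_{[s^2,s]}(|\xi_i|)$.

Suppose that $y(\lambda)=\langle\pi(\lambda)g,f\rangle$ satisfies $|y|\le\epsilon$ on $\Lambda$. We claim that some $v$ with $\|v\|_2\le\sqrt{2\epsilon}$ satisfies

$$|\langle\pi(\lambda)(g+v),f+v\rangle|\le\epsilon/2\qquad(\lambda\in\Lambda). \tag{3.2}$$

By (i) and (iii) there is a unit vector $k$ such that $\kappa=\langle\pi(\cdot)k,k\rangle$ satisfies $|(1-\kappa)y|\le\epsilon/4$ on $\Lambda$. The set $\Lambda'=\{\lambda\in\Lambda:|\kappa(\lambda)|>1/16\}$ is finite.

Each number $-y(\lambda)/\epsilon$ is the mean of two unimodular numbers. By Kronecker's theorem there are $t_1,t_2$, with $t_1$ and $t_2-t_1$ as large as we please, such that

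$$z=y+\tfrac\epsilon2(\chi_{t_1}+\chi_{t_2})$$

satisfies $|z|\le\epsilon/8$ on $\Lambda'$. Since $|z|\le2\epsilon$ on $\Lambda$, we get $|\kappa z|\le\epsilon/8$ on $\Lambda$.

Put $v=\sqrt{\epsilon/2}\,(M_{t_1}k+M_{t_2}k)$. The coefficient in (3.2) equals $(1-\kappa)y+\kappa z$ plus mixed terms. By (ii) and the commutation relation, the mixed terms total at most $\epsilon/8$, uniformly on $G_n$, when $t_1$ and $t_2-t_1$ are large. This proves the claim.

Now take any $g$ and any $0<\epsilon<1/25$. By (ii) and the commutation relation there is a unit vector $f$, of the form $M_tf_0$, with $|y|\le\epsilon$. Iterating the claim changes $f$ and $g$ by convergent series of total norm less than $5\sqrt\epsilon$. The limits $\tilde f,\tilde g$ satisfy $\tilde f\ne0$, $\|\tilde g-g\|_2<5\sqrt\epsilon$ and $\tilde f\perp\pi(\Lambda)\tilde g$. ∎

## 4 Approximating Functionals and Operators

We return to the networks of [1, 4]. The deduction follows theirs, but now all nodes can be fixed in advance. In this section functions and coefficients are real. Theorem 2.1 applies to them after taking real parts.

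For each $n$, enumerate the set of Theorem 2.1 once and for all as $(A^{(n)}_j,b^{(n)}_j)$, $j\ge1$. For $g,u\in L^2(R^n)$ put

$$g^{[j]}(x)=g(A^{(n)}_jx+b^{(n)}_j),\qquad z^g_m(u)=\big(\langle u,g^{[1]}\rangle,\dots,\langle u,g^{[m]}\rangle\big).$$

**Lemma 4.1** [23] *If $\sigma\in C(R)$ is not a polynomial and $K\subset R^m$ is compact, then the functions $\sigma(\omega\cdot z+\theta)$, with $\omega\in R^m$ and $\theta\in R$, span a dense subspace of $C(K)$.*

**Theorem 4.2** *Let $V\subset L^2(R^{n_1})$ be compact, let $g\in L^2(R^{n_1})$ and $h\in L^2(R^{n_2})$ be nonzero, let $\sigma\in C(R)$ be nonpolynomial, and let $\epsilon>0$.*

*(1) For every continuous $F:V\to R$ there are $m,M$ and $c_k,\theta_k\in R$, $\omega_k\in R^m$ such that*

$$\Big|F(u)-\sum_{k=1}^Mc_k\,\sigma(\omega_k\cdot z^g_m(u)+\theta_k)\Big|<\epsilon\qquad(u\in V).$$

*(2) For every continuous $T:V\to L^2(R^{n_2})$ there are $m,M,N$ and $c_{ik},\theta_{ik}\in R$, $\omega_{ik}\in R^m$ such that*

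$$\Big\|T(u)-\sum_{i=1}^N\sum_{k=1}^Mc_{ik}\,\sigma(\omega_{ik}\cdot z^g_m(u)+\theta_{ik})\,h^{[i]}\Big\|_2<\epsilon\qquad(u\in V).$$

**Proof** By Theorem 2.1, the functionals $\langle\cdot,g^{[j]}\rangle$ separate the points of $V$. The Stone–Weierstrass theorem gives $m$ and a polynomial $p$ with $|F-p\circ z^g_m|<\epsilon/2$ on $V$. Applying Lemma 4.1 to $p$ on $z^g_m(V)$ proves (1).

Let $Q_N$ be the orthogonal projection onto the span of $h^{[1]},\dots,h^{[N]}$. By Theorem 2.1, $Q_N\to I$ strongly, and hence uniformly on the compact set $T(V)$. Fix $N$ with $\|T(u)-Q_NT(u)\|_2<\epsilon/2$ on $V$, and write $Q_Nf=\sum_{i\le N}\ell_i(f)h^{[i]}$ with bounded linear functionals $\ell_i$.

By (1), approximate each $\ell_i\circ T$ within $\epsilon/(2\sum_{i\le N}\|h^{[i]}\|_2)$. Adding zero coefficients makes $m$ and $M$ common to all $i$. This proves (2). ∎

Thus the translations and dilations in the input and output layers are initial segments of two fixed rational sequences. These sequences do not depend on $g$, $h$, $\sigma$, $V$, $T$ or $\epsilon$.
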